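\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\itshape}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Dist}{Dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSD}{\mathrm{RSD}}

\begin{document}
\title{Near-Tight Distortion Bounds for Multi-winner Elections with Single-Candidate Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Tight Distortion Bounds with Single-Candidate Ballots}
\institute{}
\maketitle

\begin{abstract}
We study the election of $w\ge2$ out of $m>w$ candidates in a metric space when each voter names only her nearest candidate. Let $\sigma$ be the ratio of the largest to the smallest distance between candidates. Auricchio, Ren, Wang and Zhang placed the optimal distortion between $1+\frac{w-1}{w+1}(\sigma-1)$ and $1+2\sigma$. Their strategyproof guarantee for $w\ge3$ grows linearly with the number of voters.

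First, we show that the optimal distortion is exactly $1+2\sigma$ for deterministic mechanisms, and lies between $1+2(1-\frac1w)\sigma$ and $3+2(1-\frac1w)\sigma$ for randomized mechanisms. Second, we show that the strategyproof Random Sequential Dictator mechanism has distortion at most $1+2H_{w-1}\sigma+\frac2w$ for any number of voters, where $H_k$ is the $k$-th harmonic number. When $m\ge2w+1$, we prove that this mechanism is exactly optimal among strategyproof mechanisms and that the bound is tight up to the term $\frac2w$. For $w=2$ and $m\ge5$, the strategyproof optimum equals $1+2\sigma+\frac2{\sigma+1}$.
\end{abstract}

\section{Introduction}
A voting mechanism has to make a good collective decision from limited information, supplied by voters who have interests of their own. Distortion~\cite{PR06} measures how well this can be done. In its metric version~\cite{ABP15}, voters and candidates are points of a metric space that the mechanism does not see, and the total distance from the voters to the outcome is compared with the best possible one.

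We consider the shortest ballots, on which each voter names one candidate. The mechanism elects $w$ of the $m$ candidates, and each of the $n$ voters pays her distance to the nearest winner. For $w\ge2$ the distortion is unbounded, because the ballots do not reveal whether two popular candidates are almost identical. Auricchio, Ren, Wang and Zhang~\cite{ARWZ} therefore expressed it in terms of the ratio $\sigma$ of the largest to the smallest distance between candidates. They proved a lower bound of $1+\frac{w-1}{w+1}(\sigma-1)$ for all mechanisms, and an upper bound of $1+2\sigma$ for the Single Non-Transferable Vote (SNTV), which elects the $w$ candidates with the most votes. SNTV can be manipulated. For the strategyproof Random Sequential Dictator (RSD) mechanism, they obtained $1+4\sigma$ when $w=2$ and $1+2(n-w)\sigma$ when $w\ge3$.

These bounds leave three questions open. Does randomization help? Can a strategyproof mechanism for three or more winners have distortion independent of $n$? Does strategyproofness force a larger distortion? For large enough $\sigma$ and $m$, all three answers are yes.

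\subsection{Our Contribution and Technique Overview}
Table~\ref{tab} lists our bounds, with $H_k=\sum_{j=1}^k1/j$ and $H_0=0$. In every row, the two bounds have the same coefficient of $\sigma$. For $m\ge 2w+1$ and $\sigma\to\infty$, strategyproofness therefore multiplies the optimal randomized distortion by exactly $\frac{w}{w-1}H_{w-1}$.

\begin{table}[t]
\centering
\caption{Distortion for $m>w\ge2$. The strategyproof (SP) lower bounds assume $m\ge2w+1$, and the last row is for a fixed $n>w$. The lower bound of~\cite{ARWZ} is $1+\frac{w-1}{w+1}(\sigma-1)$ in every row. Starred upper bounds are from~\cite{ARWZ}.}
\label{tab}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Mechanisms & Earlier upper & Lower bound & Upper bound\\\hline
Deterministic & $1+2\sigma$ & $1+2\sigma$ & $1+2\sigma$ $^*$\\
Randomized & $1+2\sigma$ & $1+2(1-\frac1w)\sigma$ & $3+2(1-\frac1w)\sigma$\\
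SP, $w=2$ & $1+4\sigma$ & $1+2\sigma+\frac2{\sigma+1}$ & $1+2\sigma+\frac2{\sigma+1}$\\
SP, $w\ge3$ & $1+2(n-w)\sigma$ & $1+2H_{w-1}\sigma$ & $1+2H_{w-1}\sigma+\frac2w$\\
SP, deterministic & $1+2(n-w)\sigma$ & $1+2(n-w)\sigma$ & $1+2(n-w)\sigma$ $^*$
\end{tabular}
\end{table}

We first treat mechanisms that need not be strategyproof. Our randomized mechanism does not need to know $\sigma$, and it beats every deterministic mechanism when $\sigma>w$. In its main case it replaces at most one SNTV winner by the choice of a random unrepresented voter. The replacement probabilities come from a minimax argument, and we make no claim about running time.

We then turn to strategyproof mechanisms. Our main tool is a characterization. If $m\ge2w+1$, then RSD is the only anonymous strategyproof mechanism with finite distortion, apart from how it fills spare seats. We prove this by encoding the difference of two mechanisms as a polynomial and showing that the polynomial vanishes. The threshold $2w+1$ in the characterization is sharp. It then remains to analyze RSD, which we do with two supermartingales.

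\subsection{Related Work}
For a single winner, Random Dictator has distortion $3$~\cite{AP17,FFG16}. Auricchio et al.~\cite{ARWZ} characterized it by anonymity, strategyproofness and finite distortion, in the spirit of Gibbard's theorem~\cite{Gib77}. Our characterization extends theirs to every committee size.

\emph{Multi-winner setting.}
The closest work is~\cite{ARWZ}, whose bounds are the best we know of in this model. We take from it the model, RSD, the independence property of Section~\ref{sec:sp}, and the candidate profile used in our lower bounds. Its first version, by Ren and Wang, treats two winners with public candidate locations. Chen, Li and Wang~\cite{CLW20} studied single-candidate ballots when one candidate is eliminated. Caragiannis, Shah and Voudouris~\cite{CSV22} showed that, without a bound on $\sigma$, even full rankings give unbounded distortion for $w\ge3$.

\emph{Sampling and clustering.}
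RSD resembles $k$-means++ seeding~\cite{AV07}, although it cannot see distances. Our potentials adapt an idea from the analysis of that algorithm~\cite{AV07,Das13,MRS20}, which charges each wasted draw the average weight of an uncovered cluster. See~\cite{KN26,Red26} for recent sharp analyses of distance-based seeding. Cohen et al.~\cite{CDKLT} observed that weighted sampling without replacement can spend logarithmically many draws on light items, and the same effect drives our lower bound for RSD. We also use Srinivasan's sampling theorem~\cite{Sri01}. Finally, for $n=w+1$ our characterization reduces to a case of Gottlieb's theorem on the rank of inclusion matrices~\cite{Got66}. Taking differences along disjoint pairs, as we do, is a standard device in that area.

\section{Preliminaries}
Fix $m>w\ge2$. The voters $N=\{1,\dots,n\}$ have positions $x_i$ in a metric space with distance $d$, and the candidates $M=\{1,\dots,m\}$ have distinct positions $y_j$. We identify a candidate with her position. Voter $i$ submits an \emph{action} $a_i\in M$, which is \emph{consistent} if it is a nearest candidate to $x_i$. We write $n_j$ for the number of votes for $j$, and $n_B=\sum_{j\in B}n_j$ for $B\subseteq M$. We also write $u^+=\max\{u,0\}$.

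A \emph{committee} is a set $C$ of $w$ candidates. It costs voter $i$ the amount $d(x_i,C)=\min_{j\in C}d(x_i,j)$. Its social cost is $\SC(C)=\sum_id(x_i,C)$, and $\OPT=\min_C\SC(C)$. A \emph{mechanism} $f$ maps each action profile $\mathbf a$ to a distribution $(p_C(\mathbf a))_C$ over committees. It is \emph{anonymous} if it depends only on the vote counts. It is \emph{strategyproof} if, for all positions and all actions of the others, every consistent action of a voter minimizes her expected cost.

Let $d_{\max}$ and $d_{\min}$ be the largest and smallest distances between distinct candidates. For $\sigma\ge1$, the \emph{distortion} $\Dist_\sigma(f)$ is the supremum of $\E[\SC(f(\mathbf a))]/\OPT$ over all $n$, all positions with $d_{\max}/d_{\min}\le\sigma$, and all consistent $\mathbf a$. We read $0/0$ as $1$ and a positive number over $0$ as $\infty$. We always scale distances so that $d_{\min}=1$.

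All our upper bounds use the following notation. Fix consistent actions and an optimal committee $C^*$. Let $c_i$ be a member of $C^*$ nearest to $x_i$, with $c_i=a_i$ if $a_i\in C^*$. Call voter $i$ \emph{stray} if $a_i\notin C^*$, and put
\[
\eps=n-n_{C^*},\qquad r_i=d(a_i,c_i),\qquad R=\sum_ir_i .
\]
The $\eps$ stray voters have $1\le r_i\le\sigma$, and the others have $r_i=0$. Hence
\begin{equation}\label{eq:R}
R-\eps=\sum_i(r_i-1)^+\ge0 .
\end{equation}

\begin{lemma}\label{lem:excess}
Let $C$ be a random committee and $e_i=\min\{d(a_i,C),d(c_i,C)\}$. If $\E\sum_ie_i\le\rho R$ with $\rho\ge0$, then $\E[\SC(C)]\le(1+2\rho)\OPT$.
\end{lemma}
\begin{proof}
Since $d(x_i,a_i)\le d(x_i,c_i)$, the triangle inequality gives $d(x_i,C)\le d(x_i,c_i)+e_i$ and $r_i\le2d(x_i,c_i)$. Sum both inequalities over $i$.\qed
\end{proof}

\section{Distortion Without Strategyproofness}\label{sec:nonsp}
Throughout this section, $\gamma=1-1/w$. We begin with the lower bounds.

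\begin{theorem}\label{thm:lb}
Let $m>w\ge2$ and $\sigma\ge1$. Every mechanism $f$ has $\Dist_\sigma(f)\ge1+2\gamma\sigma$. If $f$ is deterministic, then $\Dist_\sigma(f)\ge1+2\sigma$.
\end{theorem}

We use a rescaling of Candidate Profile I of~\cite{ARWZ}.

\begin{definition}[Twin Profile]
Let $h,l$ be distinct candidates and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of Euclidean $\mathbb R^m$. Place $h$ and $l$ at $\sqrt{\sigma^2/2-1/4}\,\mathbf e_h\pm\frac12\mathbf e_l$, and every other candidate $j$ at $\frac{\sigma}{\sqrt2}\mathbf e_j$.
\end{definition}

These points are linearly independent. We have $d(h,l)=1$, and all other distances between candidates equal $\sigma$.

\begin{lemma}\label{lem:twin}
Suppose that the set $S$ of candidates with votes in $\mathbf a$ has size $w+1$. Let $h,l\in S$ be distinct with $n_l=1$, and let $q_j=\Pr[j\notin f(\mathbf a)]$. Then
\[
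\Dist_\sigma(f)\ge1+2n_hq_h+2\sigma\sum_{j\in S\setminus\{h,l\}}n_jq_j .
\]
\end{lemma}
\begin{proof}
In the Twin Profile, put the voter of $l$ at the midpoint of $h$ and $l$, and every other voter at her candidate. The actions are consistent. The voter of $l$ always pays at least $\frac12$, and $S\setminus\{l\}$ has social cost $\frac12$, so $\OPT=\frac12$. If $h$ is omitted, each of its voters pays at least $1$. If $j\in S\setminus\{h,l\}$ is omitted, each of its voters pays $\sigma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lb}]
Give $\lceil\sigma\rceil$ votes to a candidate $h$ and one vote to each of $w$ others. Some member of $S$ is always omitted, so the $q_j$ of these $w$ others sum to at least $1-q_h$. Let $l$ be the one among them with the smallest $q_j$. Lemma~\ref{lem:twin} gives
\[
\Dist_\sigma(f)\ge1+2\sigma q_h+2\sigma\gamma(1-q_h)\ge1+2\gamma\sigma .
\]
If $f$ is deterministic, give one vote to each of $w+1\ge3$ candidates. One of them has $q_j=1$, and we choose $h$ and $l$ among the others.\qed
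\end{proof}

SNTV has distortion at most $1+2\sigma$~\cite{ARWZ}, so it is an optimal deterministic mechanism. (In our notation, it satisfies $\sum_ie_i\le\sigma(n-n_C)\le\sigma\eps\le\sigma R$.)

We now match the randomized lower bound up to an additive $2$. The next lemma supplies the probabilities with which we perturb SNTV. In its application, $z_j$ is the share of the unrepresented voters that lies in the $j$-th optimal cluster, and $A$ indexes clusters that SNTV misses. Then $L_0$ is the loss of SNTV, and $L_j$ bounds the loss after winner $j$ is replaced.

\begin{lemma}\label{lem:swap}
Let $J=\{2,\dots,w\}$ and let $\nu_j\ge0$ for $j\in J$. A \emph{scenario} is a pair $(A,z)$ with $A\subseteq J$, $z\in[0,1]^J$ and $\sum_jz_j\le1$. For a scenario and $j\in J$, define
\[
L_0=\sum_{l\in A}z_l,\qquad
L_j=\sum_{l\in A}z_l(1-z_l)+\mathbf 1[j\notin A](\nu_j+z_j)(1-z_j).
\]
There is a probability vector $\pi$ on $\{0\}\cup J$ such that every scenario satisfies
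\[
\pi_0L_0+\sum_{j\in J}\pi_jL_j\le b:=\gamma\Big(1+\sum_{j\in A}(\nu_j-z_j)^+\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:nonsp}. When many voters are unrepresented, we use a theorem of Srinivasan~\cite{Sri01} instead. For any $\xi\in[0,1]^M$ with $\sum_j\xi_j=w$, it provides a random committee $C$ with $\Pr[j\in C]=\xi_j$ for all $j$ and
\begin{equation}\label{eq:sri}
\Pr[C\cap B=\emptyset]\le\prod_{j\in B}(1-\xi_j)\qquad\text{for all }B\subseteq M .
\end{equation}

\begin{mechanism}[Perturbed SNTV]
Relabel the candidates so that $n_1\ge\dots\ge n_m$. Let $T=\{1,\dots,w\}$, $\tau=n-n_T$ and $K=1+1/\gamma$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau=0$, elect $T$.
\item If $0<\tau\le Kn_1$, take $\pi$ from Lemma~\ref{lem:swap} with $\nu_j=n_j/\tau$. With probability $\pi_0$, elect $T$. With probability $\pi_j$, elect $T$ with $j$ replaced by the action of a voter drawn uniformly from the $\tau$ who voted outside $T$.
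\item If $\tau>Kn_1$ and $w=2$, elect the actions of two independent uniformly random voters, adding any other candidate if they coincide.
\item If $\tau>Kn_1$ and $w\ge3$, choose $\lambda>0$ such that the numbers $\xi_j=\min\{1,n_j/\lambda\}$ sum to $w$, and elect a random committee satisfying~\eqref{eq:sri}.
\end{enumerate}
\end{mechanism}

In case (d), more than $w$ candidates have votes, so $\lambda$ exists by continuity. The next lemma, also proved in Appendix~\ref{app:nonsp}, states the guarantee of the mechanism without reference to distances.

\begin{lemma}\label{lem:cover}
Let $C$ be the output of Perturbed SNTV. Let $C^*$ be any committee and $\eps=n-n_{C^*}$. Let $(B_c)_{c\in C^*}$ be disjoint sets of candidates with $c\in B_c$, and let $O$ be the set of remaining candidates. Then
\[
\Lambda:=\sum_{c\in C^*}n_{B_c}\Pr[C\cap B_c=\emptyset]+\sum_{j\in O}n_j\Pr[j\notin C]\le\gamma\eps+(1+\gamma)n_O .
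\]
If every $B_c$ is a singleton, then $\Lambda\le\gamma\eps+n_O$.
\end{lemma}

\begin{theorem}\label{thm:ub}
For all $m>w\ge2$ and $\sigma\ge1$, the distortion of Perturbed SNTV is at most $3+2\gamma\sigma$.
\end{theorem}
\begin{proof}
For $t\ge0$ let $\ell(t)=\sum_i\Pr[e_i>t]$. Fix $t$. For each candidate $j$ with votes, choose one of its voters $i(j)$, and set
\[
B_c=\{c\}\cup\{j:\ n_j>0,\ c_{i(j)}=c,\ r_{i(j)}\le t\}\qquad(c\in C^*).
\]
These sets are disjoint, and all members of $B_c$ are within distance $t$ of $c$. Thus $e_{i(j)}>t$ implies $j\notin C$, and for $j\in B_c$ it implies $C\cap B_c=\emptyset$. It follows that
\[
\sum_{j:\,n_j>0}n_j\Pr[e_{i(j)}>t]\le\Lambda .
\]
Now average over uniformly random choices of the $i(j)$. The left side averages to $\ell(t)$, and $n_O$ averages to $|\{i:r_i>t\}|$. Lemma~\ref{lem:cover} gives
\[
\ell(t)\le\gamma\eps+(1+\gamma)\,|\{i:r_i>t\}| .
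\]
For $t<1$, every $B_c$ is a singleton and $n_O=\eps$, so $\ell(t)\le(1+\gamma)\eps$. Using~\eqref{eq:R},
\begin{align*}
\E\sum_ie_i=\int_0^\sigma\ell(t)\,dt
&\le(1+\gamma)\eps+\gamma(\sigma-1)\eps+(1+\gamma)(R-\eps)\\
&\le(1+\gamma\sigma)R .
\end{align*}
Lemma~\ref{lem:excess} completes the proof.\qed
\end{proof}

\section{Distortion With Strategyproofness}\label{sec:sp}
We first show that the following mechanism of~\cite{ARWZ} is optimal when $m\ge2w+1$. We then bound its distortion.

\begin{mechanism}[Random Sequential Dictator]
Read the ballots in a uniformly random order and elect the first $w$ distinct candidates named. If fewer than $w$ are named, fill the spare seats in a fixed order.
\end{mechanism}

RSD is strategyproof: in any fixed order, either a voter's action is elected or all seats were filled before her turn.

\begin{definition}[\cite{ARWZ}]
An anonymous mechanism is \emph{independent of irrelevant candidates} (IIC) if, for each $n$ and $C$, the probability $p_C$ depends only on $(n_j)_{j\in C}$.
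\end{definition}

Auricchio et al.\ derived IIC from strategyproofness on one particular candidate profile. We give a short proof that applies to the Twin Profile as well.

\begin{lemma}\label{lem:iic}
If an anonymous mechanism is strategyproof for some affinely independent candidate positions in a Euclidean space, then it is IIC.
\end{lemma}
\begin{proof}
Fix $C$. The $m-1$ equations
\[
\|x-y_j\|^2-\|x-y_1\|^2=\mathbf 1[j\in C]-\mathbf 1[1\in C]\qquad(j=2,\dots,m)
\]
are linear in $x$, with linearly independent coefficient vectors $2(y_1-y_j)$. So they have a solution $x$. This point has one distance $\delta$ to all candidates outside $C$, and one distance $\delta'>\delta$ to all members of $C$. A voter at $x$ has expected cost $\delta+(\delta'-\delta)p_C$, and every action outside $C$ is consistent for her. Hence moving one vote between candidates outside $C$ never changes $p_C$. Such moves connect any two vote counts that agree on $C$.\qed
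\end{proof}

Call a real polynomial \emph{$k$-pure} if each of its monomials involves exactly $k$ distinct variables. For example, $t_1t_2^3-t_2t_3$ is $2$-pure.

\begin{lemma}\label{lem:poly}
Let $k\ge0$ and $m\ge2k+1$. A $k$-pure polynomial $F(t_1,\dots,t_m)$ that vanishes on the hyperplane $\sum_jt_j=1$ is zero.
\end{lemma}
\begin{proof}
We use induction on $k$. A $0$-pure polynomial is constant, so let $k\ge1$. Write $[\mu]$ for the coefficient in $F$ of a monomial $\mu$, and $V(\mu)$ for the set of indices of the variables in $\mu$. The operator $D_{ab}=\partial/\partial t_a-\partial/\partial t_b$ differentiates along the hyperplane, so it preserves vanishing there.

\emph{Step 1: if $|V(\mu)|=k-1$ and $a,b\notin V(\mu)$ are distinct, then $[t_a\mu]=[t_b\mu]$.}
Setting $t_a=t_b=0$ in $D_{ab}F$ gives $\sum_\mu([t_a\mu]-[t_b\mu])\mu$, summed over the monomials free of $t_a$ and $t_b$. This is a $(k-1)$-pure polynomial in $m-2\ge2(k-1)+1$ variables, and it vanishes when they sum to $1$. By induction it is zero. We denote the common value of the $[t_a\mu]$, for $a\notin V(\mu)$, by $\psi(\mu)$.

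\emph{Step 2: every monomial of $F$ has an exponent equal to $1$.}
Let $\nu=\prod_{i=1}^kt_{a_i}^{u_i}$, with distinct $a_i$ and all $u_i\ge2$. Since $m\ge2k+1$, we can choose further distinct indices $b_1,\dots,b_k,s$. Put $G=D_{a_1b_1}\cdots D_{a_kb_k}F$. A monomial of $F$ contributes to $G$ only if it contains a variable from each of the $k$ pairs, and then it does not contain $t_s$. So $G$ is independent of $t_s$ and vanishes on the hyperplane, which forces $G=0$. A monomial of $F$ that contributes to $\prod_it_{a_i}^{u_i-1}$ in $G$ contains every $t_{a_i}$. By purity it contains no $t_{b_i}$, so it equals $\nu$. Therefore $u_1\cdots u_k[\nu]=0$.

\emph{Step 3: reduction to $k-1$.}
Let $o(\mu)$ be the number of exponents of $\mu$ that equal $1$. For a set $P$ of $k-1$ indices, put
\[
Q_P=\sum_{\mu:\,V(\mu)=P}\frac{\psi(\mu)}{o(\mu)+1}\,\mu .
\]
Then $F=\sum_PQ_P\sum_{a\notin P}t_a$. Indeed, a monomial $\nu$ in $k$ variables arises $o(\nu)$ times on the right, each time with coefficient $[\nu]/o(\nu)$, and Step~2 covers the case $o(\nu)=0$. On the hyperplane, $F$ therefore agrees with
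\[
\sum_PQ_P\Big(1-\sum_{a\in P}t_a\Big).
\]
Every monomial of the summand for $P$ involves exactly the variables indexed by $P$. So the sum is $(k-1)$-pure, and it is zero by induction. Different summands share no monomial. Hence every $Q_P$ is zero, and so is $F$.\qed
\end{proof}

For a mechanism $f$, let $\bar f$ be the anonymous mechanism that permutes the voters uniformly at random and then runs $f$.

\begin{theorem}\label{thm:char}
Let $m\ge2w+1$ and $\sigma\ge1$, and let $f$ be strategyproof with $\Dist_\sigma(f)<\infty$. If at least $w$ candidates receive votes, then $\bar f$ and RSD output the same distribution. Otherwise both elect every candidate with a vote. Consequently, no strategyproof mechanism has distortion below $\Dist_\sigma(\RSD)$.
\end{theorem}
\begin{proof}
Permuting the voters changes neither strategyproofness nor distortion. So $\bar f$ is strategyproof and $\Dist_\sigma(\bar f)\le\Dist_\sigma(f)$. Fix $n$ and a Twin Profile. By Lemma~\ref{lem:iic}, both $\bar f$ and RSD are IIC.

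If at most $w$ candidates receive votes, placing every voter at her candidate gives $\OPT=0$. Hence $\bar f$ elects all of these candidates with probability $1$, as does RSD.

Next, suppose that at least $w$ candidates receive votes and that some member of $C$ receives none. Then some votes lie outside $C$. Move all of them to one candidate $j\notin C$, which does not change $p_C$. Now at most $w$ candidates have votes, and $j$ is one of them. So $p_C=0$ for both mechanisms.

It remains to compare the mechanisms on committees whose members all have votes. Let $\mathbf u\in\mathbb Z_{\ge0}^C$ have sum $|\mathbf u|\le n$. If all its entries are positive, let $g_C(\mathbf u)$ be the probability of $C$ under $\bar f$ minus that under RSD, when the vote counts on $C$ are $\mathbf u$. Otherwise let $g_C(\mathbf u)=0$. Every action profile satisfies
\begin{equation}\label{eq:sum}
\sum_Cg_C\big((n_j)_{j\in C}\big)=0 .
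\end{equation}
Indeed, the sum is $1-1$ if at least $w$ candidates have votes, and otherwise every term is zero.

Let the voters vote independently according to a probability vector $t$ on $M$. The expectation of the term for $C$ in~\eqref{eq:sum} is
\[
G_C(t)=\sum_{\mathbf u}g_C(\mathbf u)\,\frac{n!}{(n-|\mathbf u|)!}\,\Big(1-\sum_{j\in C}t_j\Big)^{n-|\mathbf u|}\prod_{j\in C}\frac{t_j^{u_j}}{u_j!}.
\]
Every monomial of $G_C$ involves exactly the variables indexed by $C$. So $\sum_CG_C$ is $w$-pure. It vanishes on the probability simplex, and hence on the whole hyperplane $\sum_jt_j=1$. By Lemma~\ref{lem:poly} it is zero, so every $G_C$ is zero. If $g_C\ne0$, take $\mathbf u$ with $g_C(\mathbf u)\ne0$ and $|\mathbf u|$ smallest. Then $\prod_jt_j^{u_j}$ has a nonzero coefficient in $G_C$, a contradiction.

Finally, a committee that contains every candidate with a vote is optimal. Thus $\Dist_\sigma(\RSD)=\Dist_\sigma(\bar f)\le\Dist_\sigma(f)$.\qed
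\end{proof}

The condition on $m$ in this characterization cannot be weakened. The proof of the next proposition is in Appendix~\ref{app:sp}.

\begin{proposition}\label{prop:sharp}
If $w<m\le2w$, some anonymous strategyproof mechanism with finite distortion differs from RSD on a profile in which $w+1$ candidates receive votes.
\end{proposition}

We now bound the distortion of RSD. By Theorem~\ref{thm:char}, the lower bounds below hold for every strategyproof mechanism when $m\ge2w+1$.

\begin{theorem}\label{thm:rsd}
For all $m>w\ge2$ and $\sigma\ge1$,
\[
1+2H_{w-1}\sigma\le\Dist_\sigma(\RSD)\le1+2H_{w-1}\sigma+\frac2w .
\]
If $w=2$, then $\Dist_\sigma(\RSD)=1+2\sigma+\frac2{\sigma+1}$.
\end{theorem}

For the upper bound we may assume $\eps>0$, since otherwise RSD elects every candidate with a vote. The \emph{cluster} of $c\in C^*$ is the set of voters with $c_i=c$. Let $\eps_c$ be its number of stray voters, so that its size is $s_c=n_c+\eps_c$.

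Draw an infinite sequence of independent uniformly random voters. Their first appearances form a uniformly random order, on which we run RSD to obtain $C$. Call a draw \emph{charged} if the voter is stray, or if it is the first draw to name a given member of $C^*$. Let $\theta$ be the time of the $w$-th charged draw, which is finite almost surely. Every draw that names a new candidate is charged. Hence all candidates named up to time $\theta$ belong to $C$.

Let $\mathcal X_c$ be the event that no voter of the cluster of $c$ is drawn up to time $\theta$. Let $\mathcal Y_c\supseteq\mathcal X_c$ be the event that $c$ is not named up to time $\theta$. Put
\[
X=\sum_{c\in C^*}s_c\Pr[\mathcal X_c],\qquad Y=\sum_{c\in C^*}s_c\Pr[\mathcal Y_c].
\]

\begin{lemma}\label{lem:split}
If $(\sigma-1)X+Y\le\rho\eps$ with $\rho\ge1$, then $\E[\SC(C)]\le(1+2\rho)\OPT$.
\end{lemma}
\begin{proof}
For a nonempty cluster, let $i(c)$ be its first voter in the infinite sequence. We claim that
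\[
d(c,C)\le(\sigma-1)\mathbf 1[\mathcal X_c]+\mathbf 1[\mathcal Y_c]+(r_{i(c)}-1)^+ .
\]
Outside $\mathcal Y_c$ the left side is $0$. On $\mathcal X_c$ the right side is at least $\sigma$. On $\mathcal Y_c\setminus\mathcal X_c$ the action of $i(c)$ is elected, so $d(c,C)\le r_{i(c)}$. This proves the claim.

The voter $i(c)$ is uniform in her cluster. Multiplying by $s_c$, summing, and using~\eqref{eq:R}, we get
\[
\E\sum_ie_i\le\E\sum_cs_c\,d(c,C)\le(\sigma-1)X+Y+R-\eps\le\rho R .
\]
Now apply Lemma~\ref{lem:excess}.\qed
\end{proof}

\begin{lemma}\label{lem:mart}
We have $Y\le H_w\eps$ and $X\le H_{w-1}\eps$.
\end{lemma}
\begin{proof}
For nonnegative weights $(v_c)_{c\in C^*}$ and $U\subseteq C^*$, let $\bar v(U)$ be the average weight in $U$, with $\bar v(\emptyset)=0$. Write $U-c$ for $U\setminus\{c\}$. Then
\begin{equation}\label{eq:avg}
\sum_{c\in U}v_c\big(\bar v(U-c)-\bar v(U)\big)\le0 .
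\end{equation}
This is clear for $|U|\le1$. For $|U|\ge2$, the left side equals $-\sum_{c\in U}(v_c-\bar v(U))^2/(|U|-1)$. In both parts below, $k$ is the number of draws so far that returned a stray voter.

\emph{The bound on $Y$.} Let $U$ be the set of members of $C^*$ not yet named, and let
\[
\Phi=k\,\bar n(U)+\eps H_{|U|}.
\]
The next draw removes $c\in U$ with probability $n_c/n$, raises $k$ by one with probability $\eps/n$, and otherwise changes nothing. So $n$ times the conditional expected change of $\Phi$ is
\[
k\sum_{c\in U}n_c\big(\bar n(U-c)-\bar n(U)\big)+\eps\,\bar n(U)-\eps\,\bar n(U)\le0 .
\]
Thus $\Phi$ is a nonnegative supermartingale, and optional stopping gives $\E\Phi_\theta\le\Phi_0=\eps H_w$. The number of charged draws is $w-|U|+k$, so $k=|U|$ at time $\theta$. If $U$ is then nonempty, $\Phi_\theta\ge n_U+\eps\ge\sum_{c\in U}s_c$. Hence $Y\le\E\Phi_\theta$.

\emph{The bound on $X$.} Now let $U$ be the set of $c\in C^*$ from whose cluster no voter has been drawn, and let
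\[
\Psi=k\,\bar s(U)+\sum_{b\in C^*}\eps_bH_{|U-b|}.
\]
A draw from the cluster of $c$ replaces $U$ by $U-c$, and also raises $k$ by one if the voter is stray. So $n$ times the conditional expected change of the first term is
\[
k\sum_{c\in U}s_c\big(\bar s(U-c)-\bar s(U)\big)+\sum_{b\in C^*}\eps_b\,\bar s(U-b).
\]
The number $H_{|U-b|}$ drops by $1/|U-b|$ exactly when the draw comes from a cluster in $U-b$. So $n$ times the conditional expected change of the second term is $-\sum_b\eps_b\,\bar s(U-b)$. By~\eqref{eq:avg}, $\Psi$ is a nonnegative supermartingale, and $\E\Psi_\theta\le\Psi_0=\eps H_{w-1}$. No member of $U$ has been named, so there have been at most $w-|U|+k$ charged draws. At time $\theta$ we therefore have $k\ge|U|$ and $\Psi_\theta\ge\sum_{c\in U}s_c$. Hence $X\le\E\Psi_\theta$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rsd}]
By Lemma~\ref{lem:mart}, $(\sigma-1)X+Y\le(\sigma H_{w-1}+1/w)\eps$. Lemma~\ref{lem:split} then gives the upper bound.

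For the lower bound, give one vote to $l$, $L^2$ votes to $h$, and $L$ votes to each member of a set $P$ of $w-1$ further candidates. RSD omits whichever of these $w+1$ candidates is the last to be named. This is a member of $P$ unless $l$ comes after all of $P$ or before $h$. Hence
\[
\sum_{j\in P}n_jq_j\ge L\Big(1-\prod_{j=1}^{w-1}\frac{jL}{jL+1}-\frac1{L^2+1}\Big).
\]
The right side tends to $H_{w-1}$ as $L\to\infty$, and Lemma~\ref{lem:twin} gives the lower bound. The exact value for $w=2$ is computed in Appendix~\ref{app:sp}.\qed
\end{proof}

We finish with deterministic mechanisms. Sequential Dictator is RSD with a fixed order of the voters. It is strategyproof, and its distortion with $n>w$ voters is at most $1+2(n-w)\sigma$~\cite{ARWZ}. The characterization shows that this is optimal.

\begin{theorem}\label{thm:det}
Let $w\ge2$, $m\ge2w+1$, $n>w$ and $\sigma\ge1$. On elections with $n$ voters, every deterministic strategyproof mechanism has distortion at least $1+2(n-w)\sigma$.
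\end{theorem}
\begin{proof}
Let $f$ be such a mechanism with finite distortion. The proof of Theorem~\ref{thm:char} treats each $n$ separately, so it applies to $f$. Give $n-w$ votes to a candidate $j$ and one vote to each of $w$ others. RSD omits $j$ with positive probability, and hence so does $\bar f$. Thus $f$ omits $j$ on some permutation of this profile. Apply Lemma~\ref{lem:twin} to that permutation, with $h$ and $l$ among the other $w$ candidates.\qed
\end{proof}

\begin{remark}
The proofs of Theorem~\ref{thm:char} and of the lower bounds in Theorems~\ref{thm:rsd} and~\ref{thm:det} can all be carried out on one fixed Twin Profile. For $m\ge2w+1$, the strategyproof lower bounds therefore hold in Euclidean space even if the mechanism is told the candidates' positions.
\end{remark}

\section{Conclusion and Future Work}
For $m>w\ge2$, the coefficient of $\sigma$ in the optimal distortion is $2$ for deterministic mechanisms and $2(1-1/w)$ for randomized ones. For strategyproof mechanisms with $m\ge2w+1$, it is $2H_{w-1}$, and RSD is optimal for every $\sigma$.

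Two questions remain. The first is to close the additive gaps of $2$ for randomized mechanisms and $2/w$ for RSD with $w\ge3$. The second is to find the best strategyproof mechanism when $m\le2w$, where Proposition~\ref{prop:sharp} shows that RSD is no longer the only anonymous option.

\clearpage
\appendix
\section*{APPENDIX}

\section{Missing proofs in Section~\ref{sec:nonsp}}\label{app:nonsp}

\begin{proof}[of Lemma~\ref{lem:swap}]
Let $k=w-1=|J|$, so that $1/\gamma=1+1/k$. As the scenario varies, the vectors $(L_j-b)_{j\in\{0\}\cup J}$ form a compact set. Suppose that the lemma fails. The minimax theorem, applied to the convex hull of this set, gives a finitely supported random scenario with
\[
\E L_j>\beta:=\E b\qquad\text{for all }j\in\{0\}\cup J .
\]
For $j\in J$, define
\[
\alpha_j=\Pr[j\in A],\qquad u_j=\E\big[z_j\mathbf 1[j\in A]\big],\qquad g_j=\E\big[z_j\mathbf 1[j\notin A]\big].
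\]
Let $u=\sum_ju_j=\E L_0$. Then $0<\beta<u\le1$ and $\sum_jg_j\le1-u$.

From now on, $j$ and all sums over $j$ range over the indices with $u_j>0$. Put
\[
s_j=\frac{u_j}{\alpha_j}\le1,\qquad \mu_j=\max\{\nu_j,s_j\},\qquad h_j=\alpha_j\mu_j\ge u_j,
\]
and let $h=\sum_jh_j$ and $V=\sum_ju_j(1-s_j)$. Jensen's inequality, applied to each $j$ conditionally on $j\in A$, gives
\begin{equation}\label{eq:jensen}
\beta\ge\gamma(1+h-u)\qquad\text{and}\qquad \E\sum_{l\in A}z_l(1-z_l)\le V .
\end{equation}
For $z\in[0,1]$ we have $(\nu_j+z)(1-z)\le(\mu_j+z)(1-z)\le\mu_j+z(1-s_j)$. Therefore
\[
\beta<\E L_j\le V+(1-\alpha_j)\mu_j+g_j(1-s_j).
\]
Multiply this inequality by $\omega_j=u_j^2/h_j\le u_j$ and sum over $j$. For the three terms on the right we use, in order,
\[
\sum_j\omega_j\le u,\qquad \omega_j(1-\alpha_j)\mu_j=u_js_j-u_j^2,\qquad \omega_j(1-s_j)\le V .
\]
The result is
\[
\beta\sum_j\omega_j<uV+\sum_j(u_js_j-u_j^2)+(1-u)V=u-\sum_ju_j^2 .
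\]
By Cauchy--Schwarz, $\sum_j\omega_j\ge u^2/h$ and $\sum_ju_j^2\ge u^2/k$. With $\zeta=1-u/k\ge0$, we obtain $\beta u<\zeta h$. On the other hand, \eqref{eq:jensen} and $\beta<u$ give
\[
h\le\frac\beta\gamma-(1-u)\le\beta\Big(1+\frac1k-\frac{1-u}u\Big)=\frac{\beta(2u-\zeta)}u .
\]
Together these yield $u^2<\zeta(2u-\zeta)$, that is, $(u-\zeta)^2<0$. This is a contradiction.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cover}]
We follow the cases of the mechanism. In case (a), $\Lambda=0$. In every case, the candidates in $O$ contribute at most $n_O$ to $\Lambda$.

\smallskip\noindent\textbf{Case (b).}
We may assume that each $c\in C^*$ is the member of $B_c$ with the lowest index. This replacement leaves $\Lambda$ and $O$ unchanged and does not increase $\eps$. Then $B_c$ meets $T$ if and only if $c\in T$.

Choose a bijection $\phi:T\to C^*$ that is the identity on $T\cap C^*$. For $j\in T$, let $z_j=n_{B_{\phi(j)}\setminus T}/\tau$. This is the probability that the replacement candidate lies in $B_{\phi(j)}$. With $A=J\setminus C^*$, the pair $(A,(z_j)_{j\in J})$ is a scenario. For $j\in T\setminus C^*$ we have $n_{\phi(j)}\le\min\{n_j,\tau z_j\}$, so
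\begin{equation}\label{eq:eps}
\eps=\tau+\sum_{j\in T\setminus C^*}(n_j-n_{\phi(j)})\ge\tau\Big(1+\sum_{j\in A}(\nu_j-z_j)^+\Big).
\end{equation}

If $j\in A$, the set $B_{\phi(j)}$ has $\tau z_j$ votes. It is missed surely when $T$ is elected, and with probability $1-z_j$ when a winner is replaced. If $j\in J\setminus A$, the set $B_j$ can be missed only if $B_j\cap T=\{j\}$ and $j$ is replaced. In that case it has $\tau(\nu_j+z_j)$ votes and is missed with probability $1-z_j$. By Lemma~\ref{lem:swap} and~\eqref{eq:eps}, the sets $B_{\phi(j)}$ with $j\in J$ together contribute at most
\[
\tau\Big(\pi_0L_0+\sum_{j\in J}\pi_jL_j\Big)\le\gamma\eps .
\]

It remains to treat $B_{\phi(1)}$. Candidate $1$ is always elected. If $1\in C^*$, this set contributes nothing, and $\Lambda\le\gamma\eps+n_O$. Otherwise $1\in O$, so $O$ contributes at most $n_O-n_1$, and $B_{\phi(1)}$ is disjoint from $T$. If this set is a singleton or if $\tau\le n_1$, it has at most $n_1$ votes, and again $\Lambda\le\gamma\eps+n_O$.

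Finally, let $\tau>n_1$, so that $\nu_w<1$. Lemma~\ref{lem:swap}, applied to the scenario with $A=\{w\}$ and $z_w=1$, shows that $\pi_0\le\gamma$. Hence $B_{\phi(1)}$ contributes
\[
\tau z_1\big(1-(1-\pi_0)z_1\big)\le\tau z_1\Big(1-\frac{z_1}w\Big)\le\gamma\tau\le\gamma Kn_1=(1+\gamma)n_1 .
\]
Thus $\Lambda\le\gamma\eps+n_O+\gamma n_1\le\gamma\eps+(1+\gamma)n_O$.

\smallskip\noindent\textbf{Cases (c) and (d).}
It suffices to show that the sets $B_c$ contribute at most $\gamma\eps$ in total. Since $n\le wn_1+\tau<(w/K+1)\tau$, we have
\[
\eps\ge\tau>\kappa n,\qquad\text{where }\kappa=\frac K{w+K}=\frac{2w-1}{w^2+w-1}.
\]
In case (c), $\kappa=\frac35$ and $\gamma=\frac12$. Each of the two sets contributes at most $n\max_{z\in[0,1]}z(1-z)^2=\frac4{27}n$, and $\frac8{27}n<\frac3{10}n<\gamma\eps$.

In case (d), let $q_c=1-\xi_c$. If some $j\in B_c$ has $\xi_j=1$, then $B_c$ contributes nothing. Otherwise $n_{B_c}=\lambda(1-q_c+s)$, where $s=\sum_{j\in B_c\setminus\{c\}}\xi_j$. By~\eqref{eq:sri} and the inequality $1+s-q_c\le e^{s-q_c}$, the contribution of $B_c$ is at most
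\[
\lambda(1-q_c+s)\,q_ce^{-s}\le\lambda q_ce^{-q_c}.
\]
Let $\bar q$ be the average of the $q_c$ over $C^*$, and let $\eta=\eps/(\lambda w)$. We have $\bar q\le\eta$, because $\sum_cq_c=\sum_{j\notin C^*}\xi_j\le\eps/\lambda$. We also have $\kappa\le\eta$, because $\lambda w\le n$. Thus $q'=\max\{\bar q,\kappa\}$ satisfies $\kappa\le q'\le\min\{1,\eta\}$. The function $qe^{-q}$ is concave and increasing on $[0,1]$, so the total contribution is at most
\[
\lambda w\,\bar qe^{-\bar q}\le\lambda w\,q'e^{-q'}\le\lambda w\,\eta e^{-\kappa}=e^{-\kappa}\eps .
\]
It remains to check that $\kappa\ge\ln\frac w{w-1}$. For $w=3$, this reads $\frac5{11}\ge\ln\frac32$, which holds. For $w\ge4$, the inequality $w^2-4w+2\ge0$ gives $\kappa\ge\frac1{w-1}\ge\ln\frac w{w-1}$.\qed
\end{proof}

\section{Missing proofs in Section~\ref{sec:sp}}\label{app:sp}

\begin{proof}[of Proposition~\ref{prop:sharp}]
Take one unknown $g_C$ for each committee, and one equation $\sum_{C\subset S}g_C=0$ for each set $S$ of $w+1$ candidates. Since $m\le2w$, we have $\binom m{w+1}<\binom mw$. So there is a nonzero solution, which we scale to satisfy $|g_C|\le\frac1{w+1}$ for all $C$.

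If $n=w+1$ and the actions are distinct, let $S$ be the set of actions and elect each $C\subset S$ with probability $\frac1{w+1}+g_C$. On all other profiles, run RSD. This mechanism is anonymous and differs from RSD on one of the modified profiles. On those profiles $\sum_ie_i\le\sigma\le\sigma R$, so Lemma~\ref{lem:excess} and Theorem~\ref{thm:rsd} show that its distortion is finite.

For strategyproofness, only $n=w+1$ needs checking. Consider a voter with a consistent action. If at most $w$ candidates have votes, her action is elected. Otherwise the other voters name a set $P$ of $w$ candidates that excludes her action. She then obtains $P$ with probability $\frac1{w+1}+g_P$, and a nearest candidate with the remaining probability. Under any other action, $P$ is elected with at least the same probability. So she cannot gain.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rsd} for $w=2$]
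For the upper bound, write $C^*=\{1,2\}$. Put $\alpha=s_1/n$, $\beta=s_2/n=1-\alpha$, $\eta_c=\eps_c/n$ and $\eta=\eta_1+\eta_2>0$. The first draw is always charged. If it names candidate $1$, the next charged draw is uniform among the $(\beta+\eta_1)n$ voters who did not vote for $1$. If the first voter is stray, the second draw is charged. Hence
\[
\Pr[\mathcal X_2]=\frac{(\alpha-\eta_1)\eta_1}{\beta+\eta_1}+\eta_1\alpha,\qquad
\Pr[\mathcal Y_2]=\frac{(\alpha-\eta_1)\eta}{\beta+\eta_1}+\eta(\alpha+\eta_2).
\]
Since $\alpha+\alpha\beta=1-\beta^2$, it follows that
\[
\beta\Pr[\mathcal X_2]\le\eta_1(1-\beta^2),\qquad
\beta\Pr[\mathcal Y_2]\le\eta(1-\beta^2-\eta_1+\eta_2).
\]
Adding the symmetric bounds for candidate $1$, we get
\[
(\sigma-1)X+Y\le\eps_1(\sigma+1-\alpha^2-\sigma\beta^2)+\eps_2(\sigma+1-\beta^2-\sigma\alpha^2).
\]
By Cauchy--Schwarz, both $\alpha^2+\sigma\beta^2$ and $\beta^2+\sigma\alpha^2$ are at least $\frac\sigma{\sigma+1}$. Lemma~\ref{lem:split} with $\rho=\sigma+\frac1{\sigma+1}$ gives the upper bound.

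For the lower bound, take three candidates with $n_l=1$, $n_h=\lceil\sigma L\rceil$ and $n_j=L$. As $L\to\infty$, the vote shares of $h$ and $j$ tend to $\alpha=\frac\sigma{\sigma+1}$ and $\beta=\frac1{\sigma+1}$. RSD omits $h$ with probability
\[
q_h=\frac{n_j}n\cdot\frac1{n_h+1}+\frac1n\cdot\frac{n_j}{n-1}.
\]
So $n_hq_h\to\beta+\alpha\beta=1-\alpha^2$, and symmetrically $n_jq_j\to1-\beta^2$. Lemma~\ref{lem:twin} yields
\[
\Dist_\sigma(\RSD)\ge1+2(1-\alpha^2)+2\sigma(1-\beta^2)=1+2\sigma+\frac2{\sigma+1},
\]
which matches the upper bound.\qed
\end{proof}

\end{document}
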